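# Best Canonical Approximations of Gaussian Tensors up to Nearly Linear Rank: Existence and Local Convergence of ALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real $n\times n\times n$ tensor with independent, identically distributed centered Gaussian entries. We prove that, with probability tending to one, it has a unique best approximation of canonical rank $r$ for every $r\le n/(\log n)^K$, where $K$ is an absolute constant. The rank-one terms have asymptotically equal norms and orthogonal factors, and the Hessian is uniformly positive definite modulo scaling. ALS converges to this approximation from a neighborhood whose radius, after normalization, is independent of $n$ and $r$. The local convergence factor lies between $0.9712$ and $0.9713$.

**Key words.** ALS, low-rank approximation, diverging components, random tensors, Kac–Rice formula

**AMS subject classifications.** 15A69, 60B20, 65K10

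## 1. Introduction

Uschmajew's local convergence theorem [21] for alternating least squares (ALS) in the canonical format has two hypotheses. A minimizer must exist, and its Hessian must be positive definite apart from rescalings of the factors. Neither is automatic. Tensors without a best rank-two approximation can fill a set of positive volume, and their minimizing sequences contain diverging terms that cancel [6].

The Hessian condition is verified in [21] for nondegenerate exact decompositions and for good rank-one approximations. For higher ranks, the obstacle identified there is the lack of an a priori bound on the rank-one terms. Yet the experiments of [21] use random tensors, which are far from having low rank. They show linear convergence, even after perturbations of order one.

Later work gives existence near suitable low-rank tensors [8] and almost everywhere over the complex numbers [16]. It also gives generic linear convergence at rank one [10], and quantitative convergence for orthogonally or incoherently decomposable tensors [9]. For Gaussian tensors, the asymptotic value of the best rank-one approximation was determined by Dartois and McKenna [5] and Bates and Sohn [3]; see also [18], and [2, 19] for symmetric tensors. These results do not decide whether a large real Gaussian tensor has a best approximation of rank two.

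We verify both hypotheses of [21] for Gaussian $n\times n\times n$ tensors, with probability tending to one, simultaneously for all ranks up to $n/(\log n)^K$ (Theorems 3.8 and 4.1). The difficulty is that one diverging pair among $r$ terms changes the optimal fit by only a fraction of order $1/r$, so leading-order asymptotics cannot detect it.

The proof has three main ingredients. Lemma 3.1 shows that a low-rank tensor fits noise optimally only if its unfoldings have nearly equal singular values. Lemma 3.2, which is deterministic, bounds the number of irregular terms by the spread of these singular values. Lemma 3.7 controls the regular terms precisely enough that the irregular ones can be exchanged for better ones.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The spectral and nuclear norms of matrices are $\|\cdot\|_2$ and $\|\cdot\|_*$, and the spectral norm of tensors is $\|\cdot\|_\sigma$. A matrix with first subscript $j$ acts on mode $j$. We put $\det_+M=\det M$ if $M\succeq0$, and $\det_+M=0$ otherwise.

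Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive absolute constants. The relation $u\lesssim v$ means $u\le Cv$, and $u=O^*(v)$ means $|u|\le\ell^Cv$. "With high probability" means with probability tending to one.

## 2. The approximation problem and the ALS algorithm

Let $\mathbf x=(A_1,A_2,A_3)$ consist of $n\times r$ matrices with columns $a_{ji}$. Put
$$x_i=a_{1i}\otimes a_{2i}\otimes a_{3i},\qquad \lambda_i=\|x_i\|,\qquad \tau(\mathbf x)=\sum_ix_i,\qquad f(\mathbf x)=\tfrac12\|T-\tau(\mathbf x)\|^2 .$$
We call $\mathbf x$ *equilibrated* if $\|a_{ji}\|=\lambda_i^{1/3}$ for all $j,i$. Let $S$ minimize $f$ successively over $A_1,A_2,A_3$, and let $R$ rescale to equilibrated form. ALS is the iteration $\mathbf x^{(s+1)}=(R\circ S)(\mathbf x^{(s)})$. The condition imposed in [21] on a minimizer $\mathbf x^*$ is the following.

**Assumption 1.** *The kernel of $f''(\mathbf x^*)$ is the $2r$-dimensional tangent space to the rescalings of $\mathbf x^*$.*

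It implies that $S'(\mathbf x^*)$ is the block Gauss–Seidel iteration matrix of $f''(\mathbf x^*)$ [21, Lemma 3.2].

Let $\kappa(\omega)=(\omega^2-1)/2-\log\omega$, and let $w=0.5958125\ldots$ be the root of $(1/w-w)^2=6\kappa(w)$ in $(0,1/\sqrt2)$. Set
$$\beta=\frac1w-w,\qquad \gamma=3w+\beta=2.870005\ldots,\qquad t=\frac{3w}\gamma=0.62279\ldots,\qquad N=\gamma^2n .$$
The problem is scale invariant, so we give $T$ independent $\mathcal N(0,1/N)$ entries.

Let $\Sigma_k$ be the closure of the set of tensors of rank at most $k$. We maximize
$$g(X)=\|T\|^2-\|T-X\|^2=2\langle T,X\rangle-\|X\|^2$$
over $\Sigma_r$. If the $j$th unfolding of $X\in\Sigma_k$ has singular values $s_{j1},\dots,s_{jk}$, put
$$\nu(X)=\sum_{j,i}s_{ji},\qquad \Delta_k(X)=\sum_{j,i}(s_{ji}-1)^2 .$$
We often use the following elementary bounds, with the modes in any order:
$$\|\tau(\mathbf x)\|^2\le\|A_1\|_2^2\sum_i\|a_{2i}\|^2\|a_{3i}\|^2,\qquad \|\tau(\mathbf x)\|_\sigma\le\|A_1\|_2\|A_2\|_2\max_i\|a_{3i}\| .\tag{2.1}$$

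Finally, $M$ cubic polynomials in $v$ variables have at most $(CM)^v$ sign patterns [22]. Apply this to the entries of $\tau$ minus the points of a grid. For $k\le d\le n$ and any fixed $C$, it follows that:

**(N)** The $d\times d\times d$ tensors in $\Sigma_k$ of norm at most $n^2$ have an $n^{-C}$-net of size $n^{O(dk)}$.

## 3. Existence analysis

### 3.1. A coarse upper bound

**Lemma 3.1.** *For each fixed $K_0$ there is $C$ such that, with probability at least $1-n^{-K_0}$, all $k\le n/\ell$ and $X\in\Sigma_k$ satisfy*
$$\langle T,X\rangle\le\frac t3\nu(X)+(1-t)\Big(1+\frac{Ck\ell}n\Big)\sqrt k\,\|X\| .$$
*In particular, $\|T\|_\sigma\le1+C\ell/n$ and*
$$g(X)\le k-\frac t3\Delta_k(X)+O(k^2\ell/n).\tag{3.1}$$

*Proof.* Let $Z=\sqrt N\,T$, with leading $k\times k\times k$ block $Z_0$. Fix a unit tensor $G$ in this block whose unfoldings have invertible Gram matrices $\rho_j$. Put
$$d=n-k,\qquad m=3kd,\qquad \Theta=\sum_j\rho_j^{-1/2}G,\qquad V=\tfrac12(\|\Theta\|^2-3k).$$
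Note that $\langle\Theta,G\rangle=\nu(G)$. Let $\mathcal M$ and $\mathcal M_0$ be the orbits of $G$ under $O(n)^3$ and $O(k)^3$, and let $\mu=\max_{\mathcal M}\langle Z,\cdot\rangle$.

*Step 1: reduction to a determinant.* The orthogonal complement of $T_G\mathcal M_0$ in $T_G\mathcal M$ consists of the tensors $\sum_jY_jG$, where $Y_j$ maps the first $k$ coordinates to the last $d$. If $G$ is critical for $\langle Z,\cdot\rangle$, the negative Hessian on this space is
$$\sum_j\langle Z_0,Y_j^TY_jG\rangle-2\sum_{j<l}\langle Z,Y_jY_lG\rangle .$$
In the variables $y_j=Y_j\rho_j^{1/4}$, write it as $K_G[y]=\sum_j\operatorname{tr}(y_jD_jy_j^T)-2h(y)$. Then $\sum_j\operatorname{tr}D_j=\langle Z_0,\Theta\rangle$, and $h$ is independent of $Z_0$ and of the gradient.

Apply the Kac–Rice formula [1] to the maximizers on $\mathcal M$. By Fischer's inequality, the Hessian determinant is at most the product of the determinants of its two diagonal blocks. In orthonormal coordinates the second of these is $\det K_G\prod_j(\det\rho_j)^{-d/2}$, while
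$$\operatorname{vol}\mathcal M=\operatorname{vol}\mathcal M_0\,(\operatorname{vol}\mathrm{Gr}(k,n))^3\prod_j(\det\rho_j)^{d/2}.$$
If $G$ maximizes on $\mathcal M$, it also maximizes on $\mathcal M_0$. The Kac–Rice formula for $\mathcal M_0$ therefore absorbs the first block. With $\hat G$ the almost surely unique maximizer on $\mathcal M_0$, we obtain
$$\mathbb Ee^{u\mu}\le(2\pi)^{-m/2}(\operatorname{vol}\mathrm{Gr}(k,n))^3\,\mathbb E\big[e^{u\langle Z_0,\hat G\rangle}{\det}_+K_{\hat G}\big].\tag{3.2}$$

*Step 2: the determinant.* Let $a=w/\sqrt d$, and let $\Omega$ be the set of $y$ with $(1-n^{-3})adI\preceq y_j^Ty_j\preceq adI$ for all $j$. The Wishart density shows that $\Omega$ has $\mathcal N(0,aI)$-measure at least $n^{-Ck^2}$. Hence its volume is at least $(2\pi ea)^{m/2}n^{-Ck^2}$. On $\Omega$ we have $\operatorname{Var}h=w^2dV+O(1)$.

If $K_G\succ0$, then $D_j\succ0$. Restricting the Gaussian integral for $(\det K_G)^{-1/2}$ to $\Omega$ thus gives
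$${\det}_+K_G\le n^{Ck^2}(ea)^{-m}e^{w\sqrt d\langle Z_0,\Theta\rangle-w^2dV}\mathcal Z^{-2},\tag{3.3}$$
where $\mathcal Z$ is the average of $e^{h-\operatorname{Var}h/2}$ over $\Omega$. We show that $\mathbb E\mathcal Z^{-2}\le n^{Ck^2}$, following Talagrand's lower-tail argument for the Sherrington–Kirkpatrick model [20].

With $R_j=y_j^Ty_j'$, the covariance of $h(y)$ and $h(y')$ is the sum over $j<l$ of the values at $z=1/2$ of
$$G^T\big(\rho_j^{-z/2}R_j\rho_j^{(z-1)/2}\big)\big(\rho_l^{(z-1)/2}R_l\rho_l^{-z/2}\big)G .$$
We have $\|B_j\rho_j^{-1/2}G\|=\|B_j\|$ for every matrix $B_j$. So this entire function is bounded by $\|R_j\|\|R_l\|$ for $\operatorname{Re}z\in\{0,1\}$. By the three-lines theorem, the covariance is at most $\Psi=\sum_j\|R_j\|^2$.

For independent uniform $y,y'\in\Omega$ we have $\|R_j\|^2\le w^2d\|O_j\|^2$, where the $O_j$ are independent $k\times k$ corners of Haar matrices in $O(d)$. Their density is at most
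$$n^{Ck^2}\det(I-O^TO)^{(d-2k-1)/2}\le n^{Ck^2}e^{-(d-2k-1)\|O\|^2/2}.$$
Since $1.1w^2<0.4$, the average of $e^{1.1\Psi}$ is at most $e^E$, where $E=Ck^2\ell$.

Let $[\,\cdot\,]$ denote averaging over two independent points of $\Omega$ with density proportional to $e^{h-\operatorname{Var}h/2}$. We have shown that $\mathbb E(\mathcal Z^2[e^{\Psi/10}])\le e^E$, while $\mathbb E\mathcal Z=1$. By the Paley–Zygmund and Markov inequalities, the event
$$\mathcal A=\{\mathcal Z\ge\tfrac12,\ \mathcal Z^2[e^{\Psi/10}]\le8e^{2E}\}$$
has probability at least $e^{-E}/8$. On $\mathcal A$, Jensen's inequality gives $\|\nabla_Z\log\mathcal Z\|^2\le[\Psi]\lesssim E$. As $\log\mathcal Z$ is convex in $Z$,
$$\log\mathcal Z\ge-\log2-C\sqrt E\operatorname{dist}(Z,\mathcal A).$$
Maurey's inequality $\mathbb E\exp(\operatorname{dist}(Z,\mathcal A)^2/4)\le1/\mathbb P(\mathcal A)$ [14] now gives $\mathbb E\mathcal Z^{-2}\le e^{CE}$.

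*Step 3: conclusion.* Insert (3.3) into (3.2), and bound the dependence on $\hat G$ by a sum over a net of $O(k)^3$ of size $n^{Ck^2}$. For $0\le u\le n^2$, each summand contributes at most a constant times
$$\exp\big(\tfrac12\|uG+w\sqrt d\,\Theta\|^2-w^2dV\big)=\exp\big(\tfrac12u^2+uw\sqrt d\,\nu(G)+\tfrac12mw^2\big).$$
Since $(\operatorname{vol}\mathrm{Gr}(k,n))^3=(2\pi e/d)^{m/2}n^{O(k^2)}$, we get
$$\log\mathbb Ee^{u\mu}\le\tfrac12u^2+uw\sqrt n\,\nu(G)+3kn\kappa(w)+Ck^2\ell .$$
Apply Chernoff's bound and take a union over the net (N) with $d=k$, perturbed to make all $\rho_j$ invertible. This proves the first assertion. For (3.1), split $\|X\|^2=\frac t3\sum s_{ji}^2+(1-t)\|X\|^2$ and complete the squares. ∎

### 3.2. A rigidity estimate

For an equilibrated $\mathbf x$ and an index set $I$, define
$$\operatorname{def}(I)=\min\sum_{i\in I}\min\Big(1,\sum_j\|a_{ji}-u_{ji}\|^2\Big),$$
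where the outer minimum is over three orthonormal families $(u_{ji})_{i\in I}$. This defect is monotone in $I$ and superadditive on disjoint sets. The case $\Delta=0$ of the next lemma is an instance of the Kempf–Ness theorem [12].

**Lemma 3.2.** *Let $X=\tau(\mathbf x)$ have $k\le n$ equilibrated terms, and let $\Delta=\Delta_k(X)$. Then*
$$\operatorname{def}(\{1,\dots,k\})\lesssim\Delta\log(2+k/\Delta).$$

*Proof.* By continuity we may assume that each $A_j$ has independent columns. We work in their spans. Let $\rho_j$ be the Gram matrix of the $j$th unfolding. Let $P_j=P_j(I)$ be the orthogonal projector onto $\operatorname{span}\{a_{ji}:i\in I\}$, and put $Q_j=\mathrm{Id}-P_j(I^c)$ and $G_j=P_j-Q_j$.

For $j\ne l$ we have $P_jQ_lX=Q_lX$. Since $\operatorname{tr}G_j=0$, this gives
$$\sum_{j\ne l}\|(P_j-Q_l)X\|^2=2\sum_j\operatorname{tr}\big((\rho_j-\mathrm{Id})G_j\big)\le2\sqrt\Delta\sum_j(\|G_jX\|+\|G_j\|).$$
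Here $\|G_j\|\le\|G_jX\|+\sqrt\Delta$, because $\|G_j\|_2\le1$. Moreover $G_1=(P_1-Q_2)-(P_3-Q_2)+(P_3-Q_1)$, and similarly for $G_2$ and $G_3$. Hence, for every $I$,
$$\|(P_j-Q_l)X\|^2\lesssim\Delta,\qquad \operatorname{tr}P_j(I)P_j(I^c)=\tfrac12\|G_j\|^2\lesssim\Delta .\tag{3.4}$$

Now let $I$ contain each index independently with probability $p$. Expand $P_j(I)$ in the orthonormal $p$-biased Walsh basis, with coefficients $\hat P(J)$. Adding one index increases $P_j$ by a rank-one projector, so
$$\sum_J|J|\,\|\hat P(J)\|^2=p(1-p)k .$$
For an independent copy $I'$, (3.4) gives
$$\operatorname{tr}P_j(I)P_j(I')\le|I\cap I'|+\operatorname{tr}P_j(I\setminus I')P_j(I')\le|I\cap I'|+C\Delta .$$
Thus $\|\mathbb EP_j\|^2\le p^2k+C\Delta$. By Parseval's identity, $\sum_{J\neq\emptyset}\|\hat P(J)\|^2\ge p(1-p)k-C\Delta$. Subtracting, we obtain
$$\sum_{|J|\ge2}|J|\,\|\hat P(J)\|^2\lesssim\Delta .\tag{3.5}$$
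The same holds for $Q_j$.

Let $\bar X$ arise from $X$ by applying the contractions $\min(\mathrm{Id},\rho_j^{-1/2})$ in all modes. Then $\|X-\bar X\|^2\lesssim\Delta$, and the unfoldings of $\bar X$ have spectral norm at most one. Consider $F=(P_j-Q_l)\bar X$, and let $\partial_iF$ be its increment when $i$ is added to $I$. Use (3.4) for the first Walsh level and (3.5) for the higher levels. This gives
$$\sum_i\mathbb E\|\partial_iF\|^2\lesssim\min\Big(k,\frac{\Delta}{p(1-p)}\Big).$$

Order the indices by independent uniform times in $[0,1]$. Let $u_{ji}$ and $v_{ji}$ be the Gram–Schmidt vectors of $A_j$ in this order and in the reverse order, with projectors $U_{ji}$ and $V_{ji}$. These are the increments of $P_j$ and $Q_j$ at the set of predecessors of $i$. Integrate the last bound over $p$, and use $\sum_iU_{ji}=\sum_iV_{ji}=\mathrm{Id}$ to replace $\bar X$ by $X$. We find an order with
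$$\sum_i\sum_{j\ne l}\|(U_{ji}-V_{li})X\|^2\lesssim\Delta\log(2+k/\Delta).$$

Let $\epsilon_i$ be $|\|U_{1i}X\|-1|$ plus the diameter of the six tensors $U_{ji}X,V_{ji}X$. Then $\sum\epsilon_i^2$ obeys the same bound. By triangularity, $U_{1i}V_{2i}X=U_{1i}V_{2i}x_i$. This rank-one tensor has third factor parallel to $a_{3i}$, and it is within $O(\epsilon_i)$ of all six tensors.

If $\epsilon_i\le c$, the direction of $a_{3i}$ is therefore within $O(\epsilon_i)$ of $\pm u_{3i}$ and of $\pm v_{3i}$. The same holds in the other modes, and comparing norms gives $\lambda_i=1+O(\epsilon_i)$. Every remaining index contributes at most $1\lesssim\epsilon_i^2$ to the defect. ∎

### 3.3. Rank-one maximizers

Let $\mathcal S$ be the manifold of unit rank-one tensors. For $p=a_1\otimes a_2\otimes a_3\in\mathcal S$ with unit factors, let $H_p(Z)$ be the symmetric operator on $a_1^\perp\oplus a_2^\perp\oplus a_3^\perp$ with quadratic form
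$$2\langle Z,\ h_1\otimes h_2\otimes a_3+h_1\otimes a_2\otimes h_3+a_1\otimes h_2\otimes h_3\rangle .$$
The Hessian of $\langle Z,\cdot\rangle$ at $p$ is $H_p(Z)-\langle Z,p\rangle I$. For fixed $p$, write $H=H_p(T)=L+L^T$ with $L$ strictly lower block triangular, and put $M=(I-L)^{-1}L^T$.

We use two results of Schultz [17] on matrix-valued polynomials in independent real Gaussian matrices. Their norms converge to those of the free limit. In the self-adjoint case, expected normalized traces of smooth test functions converge with error $O(1/n)$, the constant depending on finitely many derivatives. The free limit of $H$ is semicircular with radius $2\sqrt2/\gamma=0.9855\ldots$.

**Lemma 3.3.** *There are absolute constants $C_0,s_0$ such that, with probability at least $1-e^{-cn}$, the matrix $H$ is* regular, *meaning that*
$$\|H\|_2\le0.986,\qquad \operatorname{tr}(I-H)^{-1}\le0.63N,$$
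$$\|M^s\|_2\le C_0\,0.97127^s\ \ (s\ge0),\qquad \operatorname{tr}M^{s_0}\ge3n\cdot0.97122^{s_0}.$$

*Proof.* Gaussian concentration gives the exponential probability once the limits are identified. The first bound is clear. The limit of $N^{-1}\operatorname{tr}(I-H)^{-1}$ is $t$, since $\gamma=2w+1/w$.

Let $B$ consist of the blocks $(1,2),(2,3),(3,1)$ of $H$. The free limit of $e^{i\vartheta}B+e^{-i\vartheta}B^T$ does not depend on $\vartheta$, so the numerical radius of $B$ tends to $\sqrt2/\gamma$. For $z=\mu^3$, conjugation by $\operatorname{diag}(\mu I,\mu^2I,\mu^3I)$ turns $(I-L)(z-M)$ into $\mu^3-\mu B-\mu^2B^T$. If $|z|\ge0.97127$, then
$$|\mu|^3>(|\mu|+|\mu|^2)\sqrt2/\gamma .$$
So $M$ has no eigenvalue there, and its resolvent is uniformly bounded on $|z|=0.97127$. Cauchy's formula bounds the powers.

By Wick's formula, the normalized trace of $(L+zL^T)^{2s}$ tends to $\mathrm{Cat}_s(2z/\gamma^2)^s$, where $\mathrm{Cat}_s$ is the Catalan number. Odd powers contribute zero. Comparing coefficients in $\log\det(I-zM)=\log\det(I-L-zL^T)$ gives
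$$\frac{\operatorname{tr}M^s}{3n}\to\tfrac12\mathrm{Cat}_s(2/\gamma^2)^s .$$
The $s$th root of this limit tends to $8/\gamma^2=0.971235\ldots$. ∎

Let $\psi(\lambda)$ be the integral of $\log(\lambda-\cdot)$ against the limiting semicircle law, and put $\varphi=6\gamma^{-2}(\psi+\frac12+\log\gamma)$. We have $\psi(1)+\log\gamma=w^2-\log w$ and $\psi'(1)=\gamma w$, so $\varphi(1)=1$ and $\varphi'(1)=2t$. By symmetry of the law, $\varphi$ is strongly concave in $\lambda^2$ near $1$. Thus
$$\varphi(\lambda)\le1+t(\lambda^2-1)-c(\lambda-1)^2\qquad(|\lambda-1|\le10^{-3}).\tag{3.6}$$
Fix a smooth function $\chi$ with bounded derivatives such that $\chi\ge\log$ on $(0,\infty)$, with equality on $[10^{-3},\infty)$. For the same $\lambda$, the variable $\operatorname{tr}\chi(\lambda-H)$ has mean $3n\psi(\lambda)+O(1)$ and subgaussian fluctuations of order one.

Let $T^\perp$ be the part of $T$ orthogonal to $p$ and to $T_p\mathcal S$. By the Kac–Rice formula, the expected number of local maximizers with value in $d\lambda$ and with an orthogonally invariant property $\mathcal P$ is
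$$c_ne^{-N\lambda^2/2}\,\mathbb E[{\det}_+(\lambda-H)1_{\mathcal P}]\,d\lambda\ \le\ n^Ce^{N(\varphi(\lambda)-\lambda^2)/2}\,\mathbb P(\mathcal P)^{1/2}d\lambda .\tag{3.7}$$
Here $\mathcal P$ is evaluated for $\lambda p+T^\perp$, and $c_n=\operatorname{vol}\mathcal S\,(N/2\pi)^{(3n-2)/2}$ satisfies
$$c_ne^{3n\psi(\lambda)}=n^{O(1)}e^{N\varphi(\lambda)/2}.\tag{3.8}$$

The next lemma applies the Gaussian comparison of [18] on bands around $p$. A similar use of bands appears in [11].

**Lemma 3.4.** *Fix $\epsilon,K_0>0$. There are $c',C'>0$ such that the following holds with probability at least $1-n^{-K_0}$. Let $x=\bigotimes_j\big(q_ja_j+(1-q_j^2)^{1/2}y_j\big)$, with unit vectors $y_j\perp a_j$, $q\in[0,1]^3$ and $P=q_1q_2q_3\le1-\epsilon$. Then*
$$|\langle T^\perp,x\rangle|\le1-P-c'\|q\|^2+C'\ell/n .$$

*Proof.* Fix $q$. The process $\sqrt N\langle T^\perp,x\rangle$ has covariance $\xi(z)$, where $z_j=\langle y_j,y_j'\rangle$ and $\xi$ consists of the terms of degree at least two in $\prod_j(q_j^2+(1-q_j^2)z_j)$. Put $\xi_0=\xi(1,1,1)$ and $\xi_j=\partial_j\xi(1,1,1)$. Then $\xi_0-\xi(z)\le\sum_j\xi_j(1-z_j)$.

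Add one independent Gaussian variable of variance $\sum_j\xi_j-\xi_0$ to the process. Slepian's inequality compares the result with $\sum_j\sqrt{\xi_j}\langle g_j,y_j\rangle$, where the $g_j$ are standard Gaussian vectors. For $v\ge0$ and $\omega>0$,
$$\mathbb Ee^{v\|g_j\|}\le\exp\big(v^2/2+v\omega\sqrt n+n\kappa(\omega)\big).$$
Indeed, for the minimizing $\omega$ this follows from $2v\|g_j\|\le(1-\omega^2)\|g_j\|^2+v^2/(1-\omega^2)$. Chernoff's bound with $\omega=w$ and $\omega=1$ now gives
$$|\langle T^\perp,x\rangle|\le\min\big(h_1+O(\ell/n),\ h_2+O(\sqrt{\ell/n})\big),$$
$$h_1=\frac t3\sum_j\sqrt{\xi_j}+(1-t)\sqrt{\xi_0},\qquad h_2=\frac1\gamma\sum_j\sqrt{\xi_j}.$$
This holds simultaneously on a polynomially fine grid of angles $\arccos q_j$, which suffices.

With $e_2=\sum_{j<l}q_j^2q_l^2$ we have
$$\xi_0=1-e_2+2P^2,\qquad \sum_j\xi_j=3-\|q\|^2-e_2+3P^2 .$$
Put $s=P^{1/3}$ and $u=s/(1+s+s^2)$. The arithmetic–geometric mean inequality gives
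$$\xi_0\le(1-P)^2\big(1+s(2+s)u^2\big),\qquad \sum_j\xi_j\le3(1-P)^2(1-u^2).$$
There are three cases.

- If $s\le0.3$, then $h_1\le1-t\|q\|^2/6$ and $P\le0.1\|q\|^2$, while $t/6>0.1$.
- If $0.3\le s\le0.6$, then $h_1\le(1-P)\big(1-\frac12u^2[t-1.56(1-t)]\big)$, and the bracket is positive.
- If $s\ge0.6$, then $9(1-u^2)<8.16<\gamma^2$, so $h_2\le(1-c)(1-P)$. ∎

**Lemma 3.5.** *With high probability the following hold, where $\delta=C\sqrt{\ell/n}$.*

(a) *Every $x\in\mathcal S$ with $\langle T,x\rangle\ge1-c$ is within distance $C(\|T\|_\sigma-\langle T,x\rangle)^{1/2}$ of a local maximizer $p$ with $\langle T,p\rangle\ge\langle T,x\rangle$ and $H_p(T)$ regular.*

(b) *There are $n$ local maximizers with values $1+O(\ell/n)$ whose factors have pairwise inner products of modulus at most $\delta$ in every mode.*

(c) *For all $r\le n/\ell^2$, we have $\max_{\Sigma_r}g\ge r-O^*(r/n)$.*

*Proof.* (a) By (3.7) and Lemmas 3.1 and 3.3, all local maximizers with value at least $1-c$ are regular. Third derivatives of $\langle T,\cdot\rangle$ are $O(\|T\|_\sigma)$. Hence this function is uniformly strongly concave on a ball of constant radius about each of them. Take a maximizer on the component of $\{\langle T,\cdot\rangle\ge\langle T,x\rangle\}$ containing $x$. For small $c$, that component lies inside the corresponding ball, and (a) follows.

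(b) Choose $\epsilon$ so that $P>1-\epsilon$ places $x$ in such a ball. Let $\lambda-1\in[C\ell/n,2C\ell/n]$ with $C$ large. By Lemmas 3.3 and 3.4, with probability at least $1/2$ the point $p$ is the unique global maximizer for $\lambda p+T^\perp$ and $\det(\lambda-H)\ge ce^{3n\psi(\lambda)}$. The left side of (3.7) then gives $\mathbb P(\|T\|_\sigma>1)\ge n^{-C}$.

As in [15], we use Ehrhard's inequality [7]: with $\Phi$ the normal distribution function, $y\mapsto\Phi^{-1}(\mathbb P(\|T\|_\sigma\le y))$ is concave. Its value at $1$ is at most $C_1\sqrt\ell$. By Lemma 3.1, its value at $1+C_2\ell/n$ is at least $2C_1\sqrt\ell$ for a suitable $C_2$. Its value at $1-2C_2\ell/n$ is therefore at most $-C_1\sqrt\ell$. So $|\|T\|_\sigma-1|\le2C_2\ell/n$ with high probability.

To produce many maximizers we perturb $T$, as in [4]. Let $T'=T\cos\vartheta+T''\sin\vartheta$, with $T''$ an independent copy and $\vartheta^2=C_3\ell/n$. Let $p'$ maximize $\langle T',\cdot\rangle$. Conditioning on $T'$ shows that $\langle T,p'\rangle\ge1-C_4\ell/n$ with high probability. Call a local maximizer for $T$ above this level a *peak*. By (a), $p'$ is within $O(\sqrt{\ell/n})$ of a peak.

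Suppose there are fewer than $n$ peaks, and condition on $T$. With high probability, at every peak $p$ we have $\langle T'',p\rangle\le\sqrt{\ell/n}$. By regularity, the gradient $v$ of $\langle T'',\cdot\rangle$ there also satisfies $v^T(\langle T,p\rangle-H_p(T))^{-1}v\le0.7$. Taylor expansion gives
$$\|T'\|_\sigma\le1+\big(2C_2+\sqrt{C_3}-0.15\,C_3+o(1)\big)\ell/n .$$
For large $C_3$ this contradicts the lower bound for $\|T'\|_\sigma$. So there are at least $n$ peaks.

By (3.7), with high probability every peak satisfies the conclusion of Lemma 3.4, as well as $\det(\lambda-H_p(T))\le ne^{3n\psi(\lambda)}$. Any other peak lies outside its ball of concavity, so their overlaps satisfy $\|q\|^2\lesssim\ell/n$.

(c) For $r$ distinct peaks $p_i$ with values $\lambda_i$,
$$g\Big(\sum_i\lambda_ip_i\Big)=\sum_i\lambda_i^2-y,\qquad y=\sum_{i\ne i'}\lambda_i\lambda_{i'}\langle p_i,p_{i'}\rangle .$$
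It suffices to show that $y\le O^*(r/n)$.

Let $\Gamma$ be the Gram matrix of the union of orthonormal bases of the spaces $\mathbb Rp_i\oplus T_{p_i}\mathcal S$. Then $\Gamma-I$ is a compression of a matrix of $n\times n$ blocks indexed by pairs $(j,i),(l,i')$. The blocks vanish for $i=i'$. Otherwise they are, up to permutation of the modes,
$$\langle a_{2i},a_{2i'}\rangle\langle a_{3i},a_{3i'}\rangle I_n\quad(j=l=1),\qquad \langle a_{3i},a_{3i'}\rangle\,a_{1i'}a_{2i}^T\quad(j=1,\ l=2).\tag{3.9}$$
Let $\mathcal E$ be the condition that all overlaps are at most $\delta$. It implies $\|A_j\|_2^2\le1+r\delta$, and hence $\|\Gamma-I\|_2\lesssim\delta+r\delta^2=o(1)$. As $\Gamma-I$ has trace zero,
$$-\log\det\Gamma\le\|\Gamma-I\|^2\lesssim r^2(n\delta^4+\delta^2)=O^*(r).$$

The values and gradients at the $p_i$ have covariance $\Gamma/N$. The vector $v$ with values $\lambda_i$ and zero gradients satisfies
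$$v^T\Gamma^{-1}v\ge2\|v\|^2-v^T\Gamma v=\sum\lambda_i^2-y .$$
Apply the $r$-point Kac–Rice formula with the determinant bound from (b). The expected number of tuples satisfying that bound, $\mathcal E$, and $y\ge y_0$ is at most
$$e^{O^*(r)-Ny_0/2}\sup_\lambda\mathbb E[e^{Ny}1_{\mathcal E}],$$
where now all factors are independent and uniform on the sphere.

Reveal the terms successively. Condition on the terms before $i$ and on $a_{1i}$, subject to $\mathcal E$. The increment of $y$ is $a_{2i}^TBa_{3i}$ with $\|B\|^2\lesssim r\delta^2=o(1)$. Uniform unit vectors are subgaussian with variance $1/n$, so the conditional exponential moment is at most $\det(I-\gamma^4BB^T)^{-1/2}\le2$. The expectation is thus at most $2^r$. Taking $y_0=\ell^Cr/n$ proves (c) simultaneously for all $r$. ∎

### 3.4. Tame configurations

From now on $\theta=\ell^{-K/100}$ and $r\le n/\ell^K=\theta^{100}n$. The exponents hidden in $O^*$ will not depend on $K$. We may therefore fix $K$ so large that every expression $O^*(\theta)$ below tends to zero.

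An equilibrated $\mathbf x$ with $k\le r$ terms is *$\theta$-tame* if $\operatorname{def}(I)\le\theta^2|I|$ for all $I$. Let $\mathcal T$ be the set of configurations $\mathbf x^0$ with $k$ unit columns in each mode such that
$$\|A_j^{0T}A_j^0-I\|_2\le C\sqrt{r/n},\qquad |\langle a^0_{ji},a^0_{ji'}\rangle|\le\delta\ \ (i\ne i'),\qquad \Big|\sum_{i\ne i'}\langle x_i^0,x_{i'}^0\rangle\Big|\le\frac rn .$$
Independent uniform columns lie in $\mathcal T$ with probability at least $1/2$; the last sum has variance at most $2r^2/n^3$. For such columns, concentration on products of spheres gives
$$\mathbb E\exp\big(cn\operatorname{dist}(\cdot,\mathcal T)^2\big)\le C.\tag{3.10}$$
Let $D=\operatorname{dist}(\mathbf x,\mathcal T)^2$, and let $\mathbf x^0$ be a nearest point.

For $\theta^3\le\alpha\le\theta$, an *$\alpha$-base* on a set of columns is a splitting $A_j=B_j+E_j$ with these properties:

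- $\|B_j\|_2=O^*(1)$ and $\|E_j\|^2\lesssim D$;
- the columns $e_{ji}$ of $E_j$ and the off-diagonal entries of $B_j^TB_j$ are $O(\alpha)$.

Let $\tilde x_i$ be the part of $x_i$ of degree at most one in the $e_{ji}$. We write $X_I$, $\tilde X_I$ and $X_I^0$ for the sums of $x_i$, $\tilde x_i$ and $x_i^0$ over $I$. By (2.1),
$$\|\tilde X_I\|_\sigma=O^*(1),\qquad \|\tilde X_I-X_I^0\|^2=O^*(D).\tag{3.11}$$

**Lemma 3.6.** (a) *For every $\alpha$-base,*
$$\sum_{i\ne i'}\Big(|\langle\tilde x_i,x_{i'}\rangle-\langle x_i^0,x_{i'}^0\rangle|+|\langle\tilde x_i,\tilde x_{i'}\rangle-\langle x_i^0,x_{i'}^0\rangle|\Big)=O^*(\alpha D+r/n).$$

(b) *Every $2\theta$-tame $\mathbf x$ has a $\theta$-base on all its columns. For each fixed $C$, its matrix $\Gamma$ satisfies*
$$-\log\det(\Gamma+n^{-C}I)\le O^*(r+n\theta D).$$

*Proof.* (a) Let $\epsilon_i=\max_j\|e_{ji}\|$, so that $\sum\epsilon_i^2\lesssim\min(D,r\alpha^2)$. Expanding the inner products gives entrywise products of three off-diagonal matrices of the following types.

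- Type 0 is $A_j^{0T}A_j^0$, with entries at most $\delta$.
- Type 1 is $B_j^TB_j-A_j^{0T}A_j^0$, $B_j^TE_j$ or $E_j^TB_j$, with entries $O(\alpha)$ and norm $O^*(\sqrt D)$.
- Type 2 is $E_j^TE_j$, with entries at most $\epsilon_i\epsilon_{i'}$.

The product of types $(0,0,0)$ cancels, and type 2 occurs at most once. Products with two factors of type 1 contribute $O^*(\alpha D)$. The types $(1,0,0)$, $(2,0,0)$ and $(2,1,0)$ contribute, respectively,
$$O^*(r\delta^2\sqrt D),\qquad O(r\delta^2D),\qquad O^*\Big(\delta\sqrt D\sum\epsilon_i^2\Big).$$
Since $r\delta^2\le\alpha$, all of these are $O^*(\alpha D+r/n)$.

(b) In any index set, at least half of the terms are columnwise $O(\theta)$-close to orthonormal families. Remove them and repeat. This gives vectors $u_{ji}=a_{ji}+O(\theta)$ that form $O(\ell)$ orthonormal families in each mode. Take $b_{ji}=a^0_{ji}$ if $\|a_{ji}-a_{ji}^0\|\le\theta$, and $b_{ji}=u_{ji}$ otherwise. Tameness for pairs bounds the overlaps, so this is a $\theta$-base.

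Expand the blocks (3.9) into the three types; normalizing the columns only changes constants. In the blocks with $j=l$, the product of types $(2,2)$ is the off-diagonal part of a positive semidefinite matrix of trace $O(n\theta^2D)$. The other products have squared norm $O^*(nr^2\delta^4+n\theta^2D)$. The blocks with $j\neq l$ have squared norm $O^*(r^2\delta^2+D+r\theta^2D)$. Hence
$$\Gamma-I=F_1+F_2,\qquad \|F_1\|^2+\|F_2\|_*=O^*(r+n\theta D).$$
By Lidskii's inequality, the same bound holds for $\sum\min(|\mu-1|,|\mu-1|^2)$, summed over the eigenvalues $\mu$ of $\Gamma$. Finally, $\sum(\mu-1)=0$ and
$$\mu-1-\log(\mu+n^{-C})\lesssim\ell\min(|\mu-1|,|\mu-1|^2).\qquad∎$$

**Lemma 3.7.** *With high probability, the following holds for all $k,b\le r\le n/\ell^K$. Let $Y\in\Sigma_b$ with $\|Y\|\le n^2$. Let $\mathbf x$ be a $\theta$-tame local minimizer of $\|T-Y-\tau(\cdot)\|^2$ with $k$ terms. If $X=Y+\tau(\mathbf x)$ satisfies $\langle T-X,X\rangle=0$, then*
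$$F:=\|X\|^2-k-t\Big(\sum_i\lambda_i^2-k\Big)+c_1D\le O^*(b+r/n),$$
*where $c_1>0$ is an absolute constant.*

*Proof.* Regard $\mathbf x$ as a point in the product of $k$ manifolds of nonzero rank-one tensors, of dimension $m=k(3n-2)$. With $x_i=\lambda_ip_i$, the volume element is $\prod\lambda_i^{3n-3}d\lambda_i\,dp_i$. Let $\mathcal J$ be the differential of $\tau$ in orthonormal coordinates, so that $\mathcal J^T\mathcal J=\Gamma$.

Put $Z=T-X$ and $\Psi(Z)=\sum_i\operatorname{tr}\chi(\lambda_i-H_{p_i}(Z))$. Let $\varsigma$ be a sufficiently high fixed power of $1/n$. For deterministic $Y$, define
$$\mathcal I_Y=\int_{2\theta\text{-tame}}\frac{e^{-\|\mathcal J^TZ\|^2/2\varsigma^2}}{(2\pi\varsigma^2)^{m/2}}\;1_{\{|\langle Z,X\rangle|\le1/N\}}\;e^{\Psi(Z)+NF/2}\prod_id\lambda_i\,dp_i .$$

*Upper bound.* Fix $\mathbf x$ and shift the Gaussian measure by $X$. Because of the indicator, this gives a factor at most $e^{1-N\|X\|^2/2}$ and makes $Z$ centered. Now drop the indicator. The Gaussian kernel contributes
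$$(N/2\pi)^{m/2}\det(\Gamma+N\varsigma^2I)^{-1/2}.$$
It also changes the covariance of $Z$ to $(I-\Pi)/N$, where $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le m$.

For every tensor $Z'$ we have $\sum_i\|H_{p_i}(Z')\|^2\lesssim(1+D)\|Z'\|^2$, since $\|A_j\|_2^2\lesssim1+D$. Therefore
$$\|\nabla\Psi\|^2\lesssim kn(1+D),\qquad \|\Psi''\|_2\lesssim1+D .$$
Restoring the missing covariance $\Pi/N$ changes $\mathbb E\Psi$ by $O(k(1+D))$. Gaussian concentration then gives
$$\log\mathbb Ee^{\Psi}\le3n\sum_i\psi(\lambda_i)+Ck(1+D).$$

Combine this with (3.6), (3.8) and Lemma 3.6(b). With independent uniform $p_i$ on the right, we obtain
$$\mathbb E\mathcal I_Y\le e^{O^*(r)}\sup_\lambda\mathbb E\exp\Big(\frac N2\Big[(c_1+O^*(\theta))D-c\sum_i(\lambda_i-1)^2\Big]\Big).$$
Up to a constant, $D$ is at most $\sum(\lambda_i-1)^2$ plus the squared distance of the normalized configuration from $\mathcal T$. For small $c_1$, (3.10) thus gives $\mathbb E\mathcal I_Y\le e^{O^*(r)}$. By (N) and Markov's inequality, with high probability
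$$\mathcal I_Y\le e^{O^*(r+nb)}$$
for all $k,b,r$ and all $Y$ in a $\varsigma^2$-net.

*Lower bound.* Let $Y,\mathbf x$ be as in the statement, and let $Y'$ be a nearest net point. We may assume $\|T\|\le n$. The Hessian $\mathbf H$ of $\frac12\|Z\|^2$ at $\mathbf x$ is positive semidefinite, with diagonal blocks $1\oplus(I-H_{p_i}(Z)/\lambda_i)$. For $\eta=n^{-10}$, Fischer's inequality gives
$$\det(\mathbf H+\eta I)\le2e^{\Psi(Z)}\prod_i\lambda_i^{3-3n}.$$

Restrict $\mathcal I_{Y'}$ to $\|h\|\le\varsigma^{3/4}$ in normal coordinates about $\mathbf x$. All relevant derivatives are bounded by a fixed power of $n$. So on this ball
$$\|\mathcal J^TZ\|^2\le\|(\mathbf H+\eta I)h\|^2+\varsigma^2,$$
the configurations are $2\theta$-tame, the indicator equals one, and the other factors change by bounded ratios. The ball carries at least half of the Gaussian measure with covariance $\varsigma^2(\mathbf H+\eta I)^{-2}$. Hence $\mathcal I_{Y'}\ge ce^{NF/2}$, and the lemma follows. ∎

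### 3.5. Existence theorem

**Theorem 3.8.** *Let $T\in\mathbb R^{n\times n\times n}$ have independent $\mathcal N(0,1/N)$ entries. With high probability, the following holds for all $1\le r\le n/\ell^K$. The function $f$ attains its infimum, and every equilibrated minimizing sequence is bounded. The equilibrated minimizer $\mathbf x^*$ is unique up to signs and permutation, and*
$$\|\tau(\mathbf x^*)\|^2=r+O^*(r/n),\qquad \sum_i(\lambda_i-1)^2=O^*(r/n),\qquad \|A_j^TA_j-I\|_2=O^*(\sqrt{r/n}).$$
*All three error terms tend to zero uniformly in $r$.*

*Proof.* Almost every point has a unique nearest point in a given closed set. Let $X$ be the one for $T$ and $\Sigma_r$. Since $\Sigma_r$ is a cone, $\langle T-X,X\rangle=0$ and $g(X)=\|X\|^2$.

Take any equilibrated minimizing sequence; its tensors converge to $X$. For each member, choose a largest set $W$ with $\operatorname{def}(W)\ge\theta^2|W|$. By superadditivity, the complement $J$ is $\theta$-tame. Pass to a subsequence on which $W$ is constant and the terms in $J$ converge. Then
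$$X=Y+X_J,\qquad Y\in\Sigma_b,\qquad b=|W|,\qquad k=|J|=r-b,$$
and Lemma 3.7 applies to the limiting terms. We will show that $b=0$.

*Step 1: the tame terms are close to $\mathcal T$.* Use the $\theta$-base of Lemma 3.6. Let $\Pi_j$ project onto the column space of the $j$th unfolding of $Y$, and put $\Pi=\Pi_1\Pi_2\Pi_3$. Since $\operatorname{rank}\Pi_j\le b$,
$$\sum_{i\in J}\|\Pi x_i\|\lesssim\sum_{j,i}\big(\|\Pi_jb_{ji}\|^3+\|e_{ji}\|^3\big)=O^*(b+\theta D).$$
Use $(I-\Pi)Y=0$, (3.11), Lemma 3.6(a) and $\sum\|x_i-\tilde x_i\|^2\lesssim\theta^2D$. They give
$$\begin{aligned}\|X-(I-\Pi)\tilde X_J\|^2&\le\|X\|^2-2\langle\tilde X_J,X_J\rangle+\|\tilde X_J\|^2+2\langle\tilde X_J,\Pi X_J\rangle\\&\le\|X\|^2-\sum_{i\in J}\lambda_i^2+O^*(b+\theta D+r/n).\end{aligned}\tag{3.12}$$
The left side is nonnegative, so Lemma 3.7 yields
$$(1-t)(\|X\|^2-k)+c_1D/2\le O^*(b+r/n).$$
On the other hand, $\|X\|^2\ge k-O^*(r/n)$ by Lemma 3.5(c). Hence $D$ and $\|X\|^2-k$ are $O^*(b+r/n)$.

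Lemma 3.7 now also gives $\sum_J\lambda_i^2\ge k-O^*(b+r/n)$. Insert this into (3.12), and use (3.11) and $\|\Pi X_J^0\|^2\lesssim b$. We obtain
$$D+\big|\|X\|^2-k\big|+\|X-X_J^0\|^2=O^*(b+r/n).\tag{3.13}$$

*Step 2: separating the irregular terms.* Suppose $b\ge1$, and put $\alpha=\theta^3$ and $\zeta=\alpha^6$. Let $J'$ consist of the $i\in J$ with $\epsilon_i:=\max_j\|a_{ji}-a_{ji}^0\|\le\alpha$. On $J'$ we now use the $\alpha$-base $B_j=A_j^0$. By (3.13) and (3.11),
$$Y':=X-X_{J'}\in\Sigma_{b'},\qquad b':=r-|J'|=O^*(b/\alpha^2),\qquad \|X-\tilde X_{J'}\|^2=O^*(b').\tag{3.14}$$

Redefine $\Pi_j$ and $\Pi$ using $Y'$. Let $J_0$ consist of the $i\in J'$ with $\epsilon_i\le\zeta$ and $\|\Pi_ja_{ji}^0\|\le\zeta$ for all $j$. Put $J_1=J'\setminus J_0$ and $k_0=r-|J_0|$. Then
$$b\le k_0=O^*\big(b/(\alpha\zeta)^2\big).$$

For $I\subset J'$, the difference $X_I-\tilde X_I$ has two parts. The quadratic part has squared norm $O(\sum_I\epsilon_i^4)$, by (2.1). The cubic part is a sum of rank-one tensors whose norms add up to at most $\sum_I\epsilon_i^3$. For $I=J_0$, call this sum of norms $v$; then $v=O^*(\zeta b)$.

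We approximate the cubic part for $J_0$ by Maurey's sampling argument. If $v\ge1$, sample $s=\lceil v\rceil$ of its terms with probabilities proportional to their norms, and rescale each to norm $v/s$. For some outcome, their sum $Z$ has squared error at most $v^2/s\le v$. If $v<1$, take $s=0$ and $Z=0$. In both cases $s\le2v$. Define
$$X'=X_{J_0}-Z=\tilde X_{J_0}+E,\qquad X''=X-X'=Y'+X_{J_1}+Z .$$
Then $\|E\|^2=O^*(\zeta b)$, and
$$\langle X'',X'\rangle=\langle X_{J_1}+Z,\tilde X_{J_0}\rangle+\langle\tilde X_{J_1},E\rangle+\langle X''-\tilde X_{J_1},E\rangle+\langle Y',\Pi\tilde X_{J_0}\rangle .$$
We estimate the four terms.

- The first two are $O^*(\alpha D+r/n+k_0r\delta^3+v)$, by Lemma 3.6(a) and (3.11).
- In the third, $X''-\tilde X_{J_1}=X-\tilde X_{J'}-E$. By (3.14), the term is $O^*(\sqrt{\zeta bb'})$.
- In the fourth, (2.1) gives $\|\Pi\tilde X_{J_0}\|=O^*(\zeta\sqrt{b'})$. By (3.14), $Y'$ is a tensor of norm $O^*(\sqrt{b'})$ minus the cubic part for $J'$. Using (3.11) for the latter, the term is $O^*(\zeta b'+\alpha D)$.

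Altogether,
$$\langle X'',X'\rangle=O^*(\alpha b).\tag{3.15}$$

*Step 3: the exchange.* The tensor $X'$ has rank at most $r-(k_0-s)$ and norm $O^*(\sqrt r)$. Add to it $k_0-s$ of the $n$ maximizers from Lemma 3.5(b), chosen at random. The mean of all $n$ has squared norm at most $1/n+\delta^3$. Taking expectations and using the optimality of $X$, we get
$$g(X)\ge g(X')+(k_0-s)\big(1-O^*(\sqrt{r/n})\big).$$
Also $g(X)=g(X')+g(X'')-2\langle X',X''\rangle$, with $X''\in\Sigma_{k_0+s}$. By (3.1) and (3.15),
$$\Delta_{k_0+s}(X'')=O^*\big(\alpha b+s+k_0\sqrt{r/n}\big)=O^*(\theta^3b).$$

But $X''$ is the limit of the sums formed by $Z$ and the terms outside $J_0$ in the minimizing sequence. These include the terms of $W$, so their defect is at least $\theta^2b$. Lemma 3.2 gives $\theta^2b\le O^*(\theta^3b)$, a contradiction.

Hence $b=0$ along every such subsequence. The minimizing sequence is therefore bounded, and the infimum is attained. The estimates follow from (3.13). The factor matrices have full column rank, so the decomposition is unique by Kruskal's theorem [13]. ∎

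## 4. Convergence analysis

### 4.1. Convergence theorem

Near orthogonality decouples the Hessian into $r$ rank-one problems, each governed by Lemma 3.3.

**Theorem 4.1.** *Let $T$ and $\mathbf x^*$ be as in Theorem 3.8. There are absolute constants $c,C>0$ such that, with high probability, the following hold for all $1\le r\le n/\ell^K$.*

(a) *Assumption 1 holds, and all nonzero eigenvalues of $f''(\mathbf x^*)$ lie in $[0.01,\,3.01]$.*

(b) *If $\|\mathbf x^{(0)}-\mathbf x^*\|\le c$, then ALS is well defined and*
$$\|\mathbf x^{(s)}-\mathbf x^*\|\le C\cdot0.9713^s\,\|\mathbf x^{(0)}-\mathbf x^*\| .$$

(c) *The spectral radius of $(R\circ S)'(\mathbf x^*)$ lies between $0.9712$ and $0.9713$.*

*Proof.* Let $\eta=\max_j\|A_j^TA_j-I\|_2=o(1)$ and $X=\tau(\mathbf x^*)$. We have
$$f''(\mathbf x^*)[\mathbf h,\mathbf h]=\|\tau'(\mathbf x^*)\mathbf h\|^2+\langle X-T,\tau''(\mathbf x^*)[\mathbf h,\mathbf h]\rangle .$$
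By (3.9), the couplings between different terms in the first summand are $O(\eta)\|\mathbf h\|^2$. Contracting $X-x_i$ with any $a_{ji}$ gives a matrix of spectral norm $O(\eta)$. So $f''(\mathbf x^*)$ is within $O(\eta)$, in spectral norm, of the direct sum of the Hessians of the rank-one problem at the $x_i$.

Stationarity gives $\langle T,x_i\rangle=\langle X,x_i\rangle=1+O(\eta)$. By Lemma 3.5(a), each $x_i$ is within $o(1)$ of a regular local maximizer $p_i$ with value $1+o(1)$. Up to $o(1)$, the rank-one Hessian at $p_i$ has two blocks. On the three radial directions it is the $3\times3$ all-ones matrix, and on their complement it is $I-H_{p_i}(T)$.

Hence all but $2r$ eigenvalues of $f''(\mathbf x^*)$ lie in $[0.01,3.01]$. The remaining $2r$ vanish by scaling invariance. This proves (a).

A Gauss–Seidel sweep for the all-ones matrix produces a vector with sum zero, and equilibration annihilates such vectors to first order. It leaves the other directions unchanged. Let $M_i$ be the matrix $M$ belonging to $H_{p_i}(T)$. Then
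$$\Big\|(R\circ S)'(\mathbf x^*)-\mathbf M\Big\|_2=o(1),\qquad \mathbf M=\bigoplus_i(0\oplus M_i).$$
By regularity, the normalized trace of the $s_0$th power of $(R\circ S)'(\mathbf x^*)$ is at least $0.97122^{s_0}-o(1)$. This gives the lower bound in (c).

The norm $|\mathbf h|=\sup_s0.97127^{-s}\|\mathbf M^s\mathbf h\|$ lies between $\|\mathbf h\|$ and $C_0\|\mathbf h\|$. In this norm, $(R\circ S)'(\mathbf x^*)$ is bounded by $0.97127+o(1)$. This gives the upper bound in (c).

On a Frobenius ball of small constant radius about $\mathbf x^*$, the factor matrices have singular values near one. By (2.1) and $\|T\|_\sigma\le2$, all derivatives of $f$ of positive order are bounded there independently of $n$ and $r$. Each ALS micro-step is the map
$$A_j\mapsto A_j-(f''_{jj})^{-1}\nabla_jf,$$
with $f''_{jj}$ close to the identity, and $R$ acts columnwise. Thus $R\circ S$ has uniformly bounded second derivatives on this ball. On a smaller ball of constant radius it contracts $|\cdot|$ by the factor $0.9713$. This proves (b). ∎

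### 4.2. Discussion

For large Gaussian tensors, Theorem 3.8 supplies the a priori bound on the rank-one terms that was missing in [21]. Assumption 1 then holds although the approximation captures only a fraction of about $\gamma^2r/n^2$ of $\|T\|^2$. The convergence factor is close to $8/\gamma^2$, the squared ratio of the spectral edge of $H$ to the spectral norm of $T$. It plays the role of $(\sigma_2/\sigma_1)^2$ in the matrix power method.

The results are asymptotic, and $K$ has not been optimized. They agree qualitatively with the linear convergence and the large convergence regions reported in [21], but make no numerical prediction for $10\times10\times10$ tensors. They do not assert that ALS finds the global minimizer from a random start. Other orders, unequal dimensions, and ranks comparable to or larger than $n$ are not covered.

## References

[1] R. J. Adler, J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

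[2] A. Auffinger, G. Ben Arous, J. Černý, Random matrices and complexity of spin glasses, Comm. Pure Appl. Math., 66 (2013).

[3] E. Bates, Y. Sohn, Balanced multi-species spin glasses, arXiv:2507.06522.

[4] S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.

[5] S. Dartois, B. McKenna, Injective norm of real and complex random tensors I, arXiv:2404.03627.

[6] V. de Silva, L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, SIAM J. Matrix Anal. Appl., 30 (2008).

[7] A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand., 53 (1983).

[8] E. Evert, L. De Lathauwer, Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor, arXiv:2112.08283.

[9] N. Hu, M. A. Iwen, D. Needell, R. Wang, Convergence of the alternating least squares algorithm for CP tensor decompositions, arXiv:2505.14037.

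[10] S. Hu, G. Li, Convergence rate analysis for the higher order power method in best rank one approximations of tensors, Numer. Math., 140 (2018).

[11] B. Huang, M. Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495.

[12] G. Kempf, L. Ness, The length of vectors in representation spaces, in Lecture Notes in Math. 732, Springer, 1979.

[13] J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, Linear Algebra Appl., 18 (1977).

[14] B. Maurey, Some deviation inequalities, Geom. Funct. Anal., 1 (1991).

[15] G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab., 46 (2018).

[16] Y. Qi, M. Michałek, L.-H. Lim, Complex best $r$-term approximations almost always exist in finite dimensions, arXiv:1711.11269.

[17] H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, Probab. Theory Related Fields, 131 (2005).

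[18] M. Stojnic, Ground state energies of multipartite $p$-spin models – partially lifted RDT view, arXiv:2509.05916.

[19] E. Subag, O. Zeitouni, The extremal process of critical points of the pure $p$-spin spherical spin glass model, Probab. Theory Related Fields, 168 (2017).

[20] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*, Springer, 2003.

[21] A. Uschmajew, Local convergence of the alternating least squares algorithm for canonical tensor approximation, Preprint 103, DFG-SPP 1324, 2011; SIAM J. Matrix Anal. Appl., 33 (2012).

[22] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc., 133 (1968).
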